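# Worst-case optimal imitation rules for cooperation on hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperation in groups depends both on who interacts with whom and on how individuals learn from one another. Wang et al. compared five updating rules for public goods games on hypergraphs and singled out group mutual comparison (GMC), which imitates a random member of a successful group. Here we determine how much better a rule can be under weak selection. We consider all smooth imitation rules that use fitness values within distance $\ell$, ignore identities and strategies, drift when fitness is equal, and never lower the expected mean fitness under constant selection. For large unweighted hypergraphs with hyperdegrees at most $k$ and orders at most $g$, we find the best worst-case critical enhancement factor for every $\ell$, together with a rule attaining it. For $\ell=1$ the optimum is $kg/(k+g-1)$, and GMC attains it. Each further step of information strictly lowers the optimum, with limit $kg/(\sqrt{k-1}+\sqrt{g-1})^2$, which exceeds half of the GMC value. On ordinary graphs, the condition $b/c>k$ is optimal in the same sense for $\ell=1$, and the optimal condition for $\ell=2$ is $b/c>\sqrt k$.

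## Introduction

Individuals often pay a private cost for a shared benefit, and population structure can protect such behavior from exploitation [1–3]. How well it does so depends on the updating rule. On a large graph of degree $k$, death-birth updating favors cooperation when $b/c>k$, whereas birth-death updating never does [1,4]. Group structure [5] admits a greater variety of rules. Wang, Yi, Hong, Chen and Yan [6,7] analyzed higher-order death-birth (HDB), imitation (HIM) and pair comparison (HPC), along with group inner comparison (GIC) and group mutual comparison (GMC). They found GMC the most favorable to cooperation. Later work let three such rules coevolve [8] and optimized over a two-parameter family of sampling rules [9]. These studies select a winner from a prescribed list, which leaves open whether an unlisted rule could do much better. Here we optimize over all rules that satisfy a few general requirements.

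We represent the population by a connected unweighted hypergraph on $N$ vertices, with repeated hyperedges allowed. Hyperedge $e$ has order $g_e\ge2$, and vertex $i$ has hyperdegree $k_i$. Vertices sharing a hyperedge are neighbors, which defines a distance $d(i,j)$. Throughout, we fix integers $k,g\ge2$. A hypergraph is *bounded* if all $k_i\le k$ and all $g_e\le g$, and *regular* if these are all equalities. Its *incidence graph* joins each vertex to the hyperedges containing it. Its *girth* is half the length of a shortest cycle in that graph.

The game is that of ref. [6]. Let $s_i=1$ for a cooperator and $s_i=0$ for a defector. Each hyperedge plays a linear public goods game with unit cost and enhancement factor $r$, and individuals average their payoffs over their hyperedges. The payoff and fitness vectors are

$$f=(rP-I)s,\qquad F=\mathbf 1+\delta f,\qquad\text{where}\quad P_{ij}=\frac1{k_i}\sum_{e\ni i,j}\frac1{g_e}.$$

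In each round a uniformly chosen vertex $i$ adopts the strategy of $j$ with probability $q_{ij}(F)$, where $j$ is a neighbor of $i$ or $i$ itself. A *rule of radius $\ell\ge0$* specifies these probabilities on all bounded hypergraphs, subject to two requirements.

1. They depend only on the fitness of the vertices within distance $\ell$ of $i$, and on the sub-hypergraph formed by the hyperedges containing those vertices. They do not depend on labels or strategies.
2. They are continuously differentiable near $F=\mathbf 1$, and at $F=\mathbf 1$ each neighbor is copied with positive probability.

A further requirement is needed, since a rule that imitates failure would favor any costly trait. Adapting Schlag's notion [10], we call a rule *improving* if, on every regular hypergraph and for all $F$ near $\mathbf 1$,

$$\sum_{i,j}q_{ij}(F)\,(F_j-F_i)\ge0. \tag{1}$$

That is, if each of any number of strategies had a fixed fitness, imitation would never reduce the expected mean fitness. All five rules of ref. [6] are improving rules of radius one.

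Our aim is to minimize the enhancement factor needed for cooperation. Let $\rho_{\rm C}$ be the fixation probability of one uniformly placed cooperator, and let $\rho'_{\rm C}$ be its derivative in $\delta$ at $\delta=0$. The critical enhancement factor is $r^*=\inf\{r>0:\rho'_{\rm C}>0\}$, with $\inf\emptyset=\infty$. Limits of large $N$ are always taken after the weak-selection limit.

## Results

### Updating rules as polynomials

We first reduce an arbitrary rule to a single polynomial. Consider the infinite hypertree with hyperdegree $k$ and order $g$. Let $\mu$ be the spectral measure of $P$ at a vertex $o$ of this hypertree, so that $\int\lambda^n\,d\mu=(P^n)_{oo}$.

**Theorem 1.** *Every rule of radius $\ell$ has a polynomial $M$ of degree at most $\ell$, called its profile, such that on every regular hypergraph of girth greater than $2\ell+4$,*

$$2\rho'_{\rm C}=\int (r\lambda-1)M(\lambda)\,d\mu-\frac{(r-1)M(1)}N. \tag{2}$$

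*The profiles of the improving rules of radius $\ell$ are exactly the polynomials of degree at most $\ell$ that are nonnegative on $[0,1]$.*

At radius one, these polynomials are the nonnegative combinations of $1$ and $\lambda$. HPC and GIC occupy one extreme of this family, and GMC occupies the other (Table 1).

### The optimal threshold at every radius

Let $J_\ell$ be the symmetric tridiagonal matrix of size $\ell+2$ with zero diagonal whose off-diagonal entries are the first $\ell+1$ terms of

$$\sqrt k,\ \sqrt{g-1},\ \sqrt{k-1},\ \sqrt{g-1},\ \sqrt{k-1},\ \dots$$

Its eigenvalues are simple and symmetric about zero. Write $\sigma_\ell$ for the largest, and define

$$R_\ell=\frac{kg}{\sigma_\ell^2},\qquad M_\ell(\lambda)=\prod_{\theta}\frac{kg\lambda-\theta^2}{kg-\theta^2},$$

where $\theta$ runs over the $\ell$ eigenvalues other than $\pm\sigma_\ell$.

On every bounded hypergraph, $y_i=(M_\ell(P)F)_i$ turns out to be an average, with nonnegative weights, of the fitness values within distance $\ell$ of $i$. We define the *neighborhood rule* as follows. Vertex $i$ picks one of its hyperedges uniformly, picks a member uniformly, and copies that member with probability $1-y_i/2$. Individuals in prosperous surroundings are thus slower to change.

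**Theorem 2.** *Let $k,g\ge2$ and $\ell\ge0$.*

*(i) Every improving rule of radius $\ell$ has $r^*\ge R_\ell$ on every regular hypergraph of girth greater than $2\ell+4$.*

*(ii) The neighborhood rule is an improving rule of radius $\ell$. Put $n_\ell=k\max(k,g)^\ell$. On every bounded hypergraph with $N>R_\ell n_\ell$, it satisfies*

$$r^*\le R_\ell\,\frac{N-n_\ell}{N-R_\ell n_\ell}.$$

*For $\ell=1$, GMC satisfies the same bound.*

Part (ii) allows arbitrary overlaps, short cycles, and unequal orders and hyperdegrees. Since regular hypergraphs of arbitrarily large girth exist, the two parts give

$$\min_{\substack{\text{improving rules}\\ \text{of radius }\ell}}\ \limsup_{N\to\infty}\ \max_{\substack{\text{bounded hypergraphs}\\ \text{on }N\text{ vertices}}} r^*\;=\;R_\ell .$$

In particular, $R_0=g$ and $R_1=kg/(k+g-1)$. No improving rule with the same information as GMC has a better worst-case threshold.

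### The limit of additional information

Looking farther always helps, but the total gain is bounded.

**Theorem 3.** *For fixed $k,g\ge 2$, the sequence $R_\ell$ decreases strictly to*

$$R_\infty=\frac{kg}{(\sqrt{k-1}+\sqrt{g-1})^2}\ge1,$$

*and $R_\ell-R_\infty=\Theta(\ell^{-2})$. Moreover $R_1<2R_\infty$, and $R_1/R_\infty\to2$ as $k=g\to\infty$.*

The number $\sqrt{k-1}+\sqrt{g-1}$ is the spectral radius of the biregular tree, familiar from the Alon–Boppana bound for hypergraphs [11].

**Table 1. Thresholds on large regular hypergraphs of large girth.** Profiles are given up to a positive factor.

| Rule | Radius | Profile | Limit of $r^*$ | $k=g=10$ |
|---|---|---|---|---|
| HPC, GIC | 1 | $1$ | $g$ | 10 |
| HIM | 1 | $1+\lambda$ | $kg(g+1)/(kg+k+g-1)$ | 9.24 |
| HDB | 1 | $g-2+g\lambda$ | $kg/(k+1)$ | 9.09 |
| GMC | 1 | $\lambda$ | $R_1$ | 5.26 |
| Neighborhood rule | 2 | $M_2$ | $R_2$ | 4.12 |
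| Neighborhood rule | 3 | $M_3$ | $R_3$ | 3.63 |
| Infimum over improving rules | any finite | | $R_\infty$ | 2.78 |

For comparison, the thresholds in Eq. (8) of ref. [9] all exceed $g(k-1)/k$, which is 9 in this example.

### Relaxing the requirements

A barrier remains if individuals can copy distant role models. One also remains if Eq. (1) is required only when two strategies compete.

**Theorem 4.** *(i) Suppose that an improving rule of radius $\ell\ge1$ is also allowed to copy anyone within distance $\ell$. Then $\liminf r^*\ge R_\infty$ along any sequence of regular hypergraphs whose girth tends to infinity.*

*(ii) Suppose that a rule of radius $\ell$, copying only neighbors, is required to satisfy Eq. (1) only for $F=\mathbf 1+\varepsilon s$ with $s\in\{0,1\}^N$ and $\varepsilon$ small. Then, on regular hypergraphs of girth greater than $2\ell+4$,*

$$\liminf_{N\to\infty}r^*\ \ge\ 1+\frac2\pi(R_\infty-1)\ >\ \frac{R_1}{\pi}.$$

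*If $\ell=1$, then $r^*\ge R_1$ on each such hypergraph, so GMC remains optimal.*

### Comparison with simple graphs

For $g=2$ and $r<2$, the game is the donation game with benefit $b=r/2$ and cost $c=1-r/2$. For $\ell\ge1$, the threshold $R_\ell$ corresponds to $b/c=k/(\sigma_\ell^2-k)$. Here $\sigma_1^2=k+1$ and $\sigma_2^2=k+\sqrt k$. The optimal worst-case conditions on large graphs of maximum degree $k$ are therefore

$$\frac bc>k\quad(\ell=1),\qquad \frac bc>\sqrt k\quad(\ell=2),\qquad \frac bc>\frac{k}{2\sqrt{k-1}}\quad(\ell\to\infty).$$

Thus the death-birth condition of Ohtsuki et al. [1] is the best available to an improving rule of radius one. One more step of information replaces it by its square root, and all further steps together gain less than a factor of two.

## Conclusion

We have determined the best worst-case threshold for improving rules of every finite radius. GMC is exactly optimal for the information it uses. Better-informed rules outperform it, but by less than a factor of two in the enhancement factor.

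These statements concern linear games, weak selection and the worst case over bounded hypergraphs. We do not claim that GMC is the best radius-one rule on each particular hypergraph, and hypergraphs with short cycles can have lower thresholds. We also do not know whether the constant $2/\pi$ in Theorem 4 can be replaced by one.

## Methods

All proofs are given below. The fixation formula is a version of the remeeting-time formula of Allen et al. [3], which builds on Chen's perturbation method [4]. Maximizing a ratio of moments over nonnegative polynomials is a classical problem of Chebyshev [12, §7.72]. Nonnegative combinations of non-backtracking polynomials are used in linear programming bounds for regular graphs and hypergraphs [13,14]. We need an extension of that positivity to irregular hypergraphs, which is Lemma 3.

### Fixation probability under weak selection

Put $\pi_i=k_i/\sum_jk_j$ and $\langle x,y\rangle=\sum_i\pi_ix_iy_i$. If $\bar x_e$ is the average of $x$ over $e$, then

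$$\langle x,Py\rangle=\sum_e g_e\bar x_e\bar y_e\Big/\sum_jk_j.$$

Hence the stochastic matrix $P$ is self-adjoint with spectrum in $[0,1]$. The eigenvalue 1 is simple by connectivity.

For a given rule, put $Q=(q_{ij}(\mathbf 1))$ and define the matrix $A$ by

$$\langle x,Ay\rangle=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\sum_{i,j}\pi_i\,q_{ij}(\mathbf 1+\varepsilon y)(x_j-x_i). \tag{3}$$

**Lemma 1.** *Suppose that $Q$ is irreducible and self-adjoint, and that $A=(I-Q)M(P)$ for a real function $M$. Put $\varphi(\lambda)=(r\lambda-1)M(\lambda)$. There are numbers $\tau_i\ge1$ with $\sum_i\pi_i^2\tau_i=1$, and a nonnegative measure $\nu$ on $[0,1)$, all independent of $r$ and $M$, such that*

$$2N\rho'_{\rm C}=\sum_i\pi_i\tau_i\,\varphi(P)_{ii}-\varphi(1)=\int\varphi\,d\nu. \tag{4}$$

*Proof.* For a function $u$ vanishing at both absorbing states, write $[u]=N^{-1}\sum_{t\ge0}\mathbb E\,u(s(t))$. The expectation is under neutral drift, starting from one uniformly placed cooperator.

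The quantity $\sum_i\pi_is_i$ has initial expectation $1/N$ and final expectation $\rho_{\rm C}$. Its expected one-step change is $\delta\langle s,Af\rangle/N+o(\delta)$. The expected number of visits to each transient state is finite and continuous at $\delta=0$. Summing over time therefore gives

$$\rho'_{\rm C}=\big[\langle s,Af\rangle\big]=\big[\langle(I-Q)s,\varphi(P)s\rangle\big]. \tag{5}$$

Let $K$ be any self-adjoint matrix. When $i$ copies $j$, the form $\langle s,Ks\rangle$ changes by

$$2\pi_i(s_j-s_i)(Ks)_i+\pi_iK_{ii}(s_j-s_i)^2.$$

Under neutral drift, its initial expectation is $N^{-1}\sum_i\pi_iK_{ii}$ and its final expectation is $N^{-1}\langle\mathbf 1,K\mathbf 1\rangle$. Put $\tau_i=1+N\big[\sum_jQ_{ij}(s_j-s_i)^2\big]$. Summing the expected changes gives

$$2N\big[\langle(I-Q)s,Ks\rangle\big]=\sum_i\pi_i\tau_iK_{ii}-\langle\mathbf 1,K\mathbf 1\rangle .$$

Taking $K=\varphi(P)$ proves the first equality in Eq. (4). Taking $K_{ij}=\pi_j$ makes the left side vanish, so $\sum_i\pi_i^2\tau_i=1$.

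Finally, expand $\varphi(P)$ in the spectral projections $\Pi_\lambda$ of $P$. The term $\lambda=1$ cancels $\varphi(1)$. Every other eigenvalue receives the weight $\nu(\{\lambda\})=\sum_i\pi_i\tau_i(\Pi_\lambda)_{ii}\ge0$. ∎

It follows that $\sum_i\pi_i\tau_i=N$ on regular hypergraphs. On bounded hypergraphs $\pi_i\le k/N$, so $\sum_i\pi_i\tau_i\ge N/k$.

### The five rules and rules with a prescribed profile

Let $\tilde P$ be the walk that picks an incident hyperedge uniformly and then a different member uniformly. It is self-adjoint.

GMC picks $e\ni i$ with probability proportional to $\bar F_e$, and then copies a uniform member of $e\setminus i$. Thus $Q=\tilde P$. Since $\sum_{i\in e}\bar x_{e\setminus i}=g_e\bar x_e$,

$$\langle x,Ay\rangle=\sum_i\frac{\pi_i}{k_i}\sum_{e\ni i}\big(\bar y_e-(Py)_i\big)\bar x_{e\setminus i}=\langle x,Py\rangle-\langle\tilde Px,Py\rangle.$$

So Lemma 1 applies to GMC on every hypergraph, with $M(\lambda)=\lambda$.

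On regular hypergraphs $\tilde P=(gP-I)/(g-1)$. Differentiating the transition probabilities in Table 1 of ref. [6] gives the following pairs $(Q,A)$, and hence the remaining profiles in our Table 1:

- HDB has $(\tilde P,\ I-\tilde P^2)$.
- HIM has $(P,\ I-P^2)$.
- GIC has $(P,\ I-P)$.
- HPC has $\big((I+\tilde P)/2,\ (I-\tilde P)/2\big)$.

All five rules satisfy Eq. (1). For HDB, HIM and GIC, sampling in proportion to fitness can only raise the mean fitness of the role model. The same holds for GMC, because $\bar F_{e\setminus i}=(g\bar F_e-F_i)/(g-1)$ increases with $\bar F_e$. In these four cases the left side of Eq. (1) is at least $\sum_i((Q-I)F)_i=0$. For HPC it equals $\frac12\sum_{i,j}\tilde P_{ij}(F_i-F_j)^2/(F_i+F_j)$.

Now let $M$ be any polynomial of degree at most $\ell$. Let vertex $i$ pick $j$ with probability $P_{ij}$ and copy it with probability

$$\tfrac12-\tfrac12\big(M(P)(F-\mathbf 1)\big)_i, \tag{6}$$

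truncated to $[0,1]$. This is a rule of radius $\ell$ with $Q=(I+P)/2$. For $F$ near $\mathbf 1$,

$$\sum_{i,j}\pi_iq_{ij}(F)(x_j-x_i)=\big\langle x,(I-Q)M(P)(F-\mathbf 1)\big\rangle.$$

Hence $A=(I-Q)M(P)$. If $M\ge0$ on $[0,1]$, this matrix is positive semidefinite, and taking $x=F-\mathbf 1$ shows that the rule is improving. Since $M_\ell(1)=1$, the neighborhood rule is the case $M=M_\ell$.

### Eigenvalues of hypergraphs without short cycles

**Lemma 2.** *For every $L$, the eigenvalues of $P$ on regular hypergraphs of girth greater than $L$ form a dense subset of $[0,1]$. Some of these hypergraphs have a vertex set that meets every hyperedge exactly once.*

*Proof.* Put $n=\max(k,g)$ and $m=\min(k,g)\ge2$. Let $Z_t$ be the $g\times k$ matrix with entries $\exp(2\pi\mathrm i\,tab/n)$, for $0\le a<g$ and $0\le b<k$.

At $t=0$, the eigenvalues of $Z_tZ_t^*/(kg)$ are $1,0,\dots,0$. At $t=1$, either the rows or the columns of $Z_t$ are orthogonal, so the $m$ largest eigenvalues equal $1/m$. By continuity, the two largest eigenvalues together sweep out $[0,1]$. It therefore suffices to realize the eigenvalues for rational $t=u/v$.

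Take vertices $(a,x)$ and hyperedges $(b,y)$ with $x,y\in\mathbb Z/nv\mathbb Z$. Put $(a,x)$ in $(b,y)$ when $y=x+uab$. Every vertex has hyperdegree $k$, and every hyperedge contains exactly one vertex for each $a$. On functions of the form $(a,x)\mapsto z_a\exp(2\pi\mathrm ix/(nv))$, the matrix $P$ acts by $z\mapsto Z_tZ_t^*z/(kg)$. So each eigenvalue of the latter matrix occurs on some connected component.

Every finite connected graph has finite connected covers of arbitrarily large girth, by residual finiteness of free groups. Apply this to the incidence graph of the component. Eigenfunctions lift to the cover. So does the set $\{a=0\}$, which meets every hyperedge once. ∎

### Classification of rules: proof of Theorem 1

Consider a regular hypergraph of girth greater than $2\ell+4$. Around each vertex, the ball of radius $2\ell+4$ in the incidence graph is the same rooted tree. The automorphisms of this rooted tree are transitive on each level.

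By symmetry, all neighbors are copied with the same positive probability at $F=\mathbf 1$. Thus $I-Q=\alpha(I-P)$, where $\alpha>0$ does not depend on the hypergraph.

Since $\pi_i=1/N$ and $\sum_jq_{ij}=1$, Eq. (3) gives

$$A_{ju}=\sum_i\frac{\partial q_{ij}}{\partial F_u}(\mathbf 1).$$

Only vertices $i$ with $d(i,j)\le1$ contribute, and everything they observe lies in the tree around $j$. Hence $A_{ju}$ depends only on $d(j,u)$, is the same on all these hypergraphs, and vanishes for $d(j,u)>\ell+1$.

Let $D_d$ be the 0–1 matrix of pairs at distance $d$. Counting in the tree gives

$$D_1=kgP-kI,\qquad D_1^2=D_2+(g-2)D_1+k(g-1)I,$$

$$D_1D_d=D_{d+1}+(g-2)D_d+(k-1)(g-1)D_{d-1}\qquad(2\le d\le\ell).$$

So $A=\Lambda(P)$ for a polynomial $\Lambda$ of degree at most $\ell+1$ that does not depend on the hypergraph. Taking $x=y=\mathbf 1$ in Eq. (3) gives $\Lambda(1)=0$. Define the profile by

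$$\Lambda(\lambda)=\alpha(1-\lambda)M(\lambda).$$

Lemma 1 now applies. The polynomial $\varphi$ has degree at most $\ell+1$, so $\varphi(P)_{ii}=\int\varphi\,d\mu$ at every vertex. Together with $\sum_i\pi_i\tau_i=N$, this proves Eq. (2).

At $F=\mathbf 1+\varepsilon x$, the left side of Eq. (1) is

$$N\varepsilon^2\langle x,Ax\rangle+o(\varepsilon^2). \tag{7}$$

For an improving rule, $\Lambda$ is therefore nonnegative at every eigenvalue of every hypergraph considered. Lemma 2 and continuity give $M\ge0$ on $[0,1]$. The converse is provided by Eq. (6). ∎

### The values $R_\ell$: proof of Theorem 3

Put $\kappa=\sqrt{k-1}$ and $\gamma=\sqrt{g-1}$. By the Perron–Frobenius theorem, $\sigma_\ell$ increases strictly with $\ell$.

Index the rows of $J_\ell$ from zero, and let $\ell=2m-1$. Then $\sigma_\ell^2$ is the largest eigenvalue of the restriction of $J_\ell^2$ to the odd indices. This restriction is

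$$(\kappa^2+\gamma^2)I+\kappa\gamma\,T_m+e_1e_1^{\mathsf T},$$

where $T_m$ is the adjacency matrix of the path on $m$ nodes. The largest eigenvalues of $T_m$ and $T_m+e_1e_1^{\mathsf T}$ are $2\cos\frac\pi{m+1}$ and $2\cos\frac\pi{2m+1}$. Since $\kappa\gamma\ge1$,

$$\kappa^2+\gamma^2+2\kappa\gamma\cos\frac\pi{m+1}\ \le\ \sigma_{2m-1}^2\ \le\ \kappa^2+\gamma^2+2\kappa\gamma\cos\frac\pi{2m+1}.$$

With monotonicity, this gives the limit and the rate. The remaining claims follow from

$$R_\infty=1+\frac{(\kappa\gamma-1)^2}{(\kappa+\gamma)^2},\qquad \frac{R_1}{R_\infty}=\frac{(\kappa+\gamma)^2}{\kappa^2+\gamma^2+1}.\qquad∎$$

### The lower bound: proof of Theorem 2(i)

On the hypertree, $(kg)^n(P^n)_{oo}$ counts the closed walks of length $2n$ from $o$ in the incidence graph. For $n\le\ell+1$, these walks stay within depth $\ell+1$. The numbers of children at successive depths are the squares of the off-diagonal entries of $J_\ell$. Grouping the walks by their sequence of depths shows that their number is $(J_\ell^{2n})_{00}$. Hence

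$$\int\varphi\,d\mu=\varphi\big(J_\ell^2/(kg)\big)_{00}\qquad\text{whenever }\deg\varphi\le\ell+1. \tag{8}$$

Let $M$ be the profile of an improving rule of radius $\ell$, and take $r=R_\ell$. The spectrum of $J_\ell^2/(kg)$ lies in $[0,1/R_\ell]\subset[0,1]$. On this interval $\varphi(\lambda)=(r\lambda-1)M(\lambda)\le0$, so $\int\varphi\,d\mu\le0$. Also $\varphi(1)\ge0$. Eq. (2) gives $\rho'_{\rm C}\le0$ at $r=R_\ell$.

By Eq. (4), $2N\rho'_{\rm C}$ is affine in $r$ with slope $\int\lambda M\,d\nu\ge0$. Thus $\rho'_{\rm C}\le0$ for all $r\le R_\ell$. ∎

### The optimal rule on any bounded hypergraph: proof of Theorem 2(ii)

Let $W$ be the simple random walk on the incidence graph of a bounded hypergraph. The restriction of $W^2$ to the vertices is $P$. Put $c_0=0$, $c_t=1/g$ for odd $t$, and $c_t=1/k$ for even $t\ge2$. Define

$$U_0=1,\qquad U_1=x,\qquad U_{n+1}=xU_n-c_n(1-c_{n-1})U_{n-1}.$$

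The coefficients $c_n(1-c_{n-1})$ are $\frac{k}{kg},\frac{g-1}{kg},\frac{k-1}{kg},\dots$. So for $n\le\ell+2$, $U_n$ is the characteristic polynomial of the leading $n\times n$ block of $J_\ell/\sqrt{kg}$.

**Lemma 3.** *For every vertex $i$ and every $n$, row $i$ and column $i$ of $U_n(W)$ are nonnegative.*

*Proof.* Give each walk $i=x_0,x_1,\dots,x_n$ in the incidence graph the weight

$$W_{x_0x_1}\prod_{t=1}^{n-1}\Big(W_{x_tx_{t+1}}-c_t\,\mathbb 1\{x_{t+1}=x_{t-1}\}\Big),$$

and give the walk of length zero weight one. Boundedness gives $1/\deg x_t\ge c_t$, so all weights are nonnegative.

Let $w_n(z)$ be the total weight of the $n$-step walks ending at $z$. Let $w_n(y,z)$ be the part whose last step is $y\to z$. For $n\ge1$,

$$w_{n+1}(y,z)=w_n(y)W_{yz}-c_nw_n(z,y),\qquad \sum_yw_n(z,y)=(1-c_{n-1})w_{n-1}(z).$$

Summing the first identity over $y$ gives $w_{n+1}=w_nW-c_n(1-c_{n-1})w_{n-1}$. Thus $w_n$ is row $i$ of $U_n(W)$. The column is nonnegative too, since reversibility gives $\deg(i)\,U_n(W)_{iy}=\deg(y)\,U_n(W)_{yi}$. ∎

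Let $\xi=R_\ell^{-1/2}<1$, which is the largest zero of $U_{\ell+2}$. Let $h$ be the positive multiple of $U_{\ell+2}(x)/(x^2-\xi^2)$ with $h(1)=1$. It has degree $\ell$ and the parity of $\ell$, and $M_\ell(x^2)=h(x)^2$. In particular $M_\ell\ge0$ on $[0,1]$, so the neighborhood rule is improving.

By interlacing, $U_n(\xi)>0$ for $n\le\ell+1$. The Christoffel–Darboux identity [12, §3.2] states that $U_{\ell+2}(x)/(x-\xi)$ is a positive multiple of

$$\sum_{n=0}^{\ell+1}\frac{U_n(\xi)\,U_n(x)}{\prod_{t=1}^{n}c_t(1-c_{t-1})}.$$

So $(x+\xi)h(x)$ is a positive combination of $U_0,\dots,U_{\ell+1}$. Keeping the terms with the parity of $\ell$ shows that $\xi h$, and hence $h$, is a nonnegative combination of the $U_n$.

By Lemma 3, the rows and columns of $H=h(W)$ indexed by vertices are nonnegative. Hence $M_\ell(P)$, the restriction of $H^2$ to the vertices, is a stochastic matrix, as claimed in Results. Moreover, $(x^2-\xi^2)h(x)^2$ is a positive multiple of $h(x)U_{\ell+2}(x)$. Lemma 3 therefore gives, at every vertex,

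$$\big(PM_\ell(P)\big)_{ii}\ \ge\ M_\ell(P)_{ii}/R_\ell. \tag{9}$$

Because this holds vertex by vertex, we do not need to know the individual weights $\tau_i$.

It remains to control the finite-size term. Row $i$ of $H$ is a probability vector supported on the set $Y$ of endpoints of $\ell$-step walks from $i$. The sum $\sum_{y\in Y}\deg y$ is at most the number of $(\ell+1)$-step walks from $i$, and hence at most $k_i\max(k,g)^\ell$. Reversibility and the Cauchy–Schwarz inequality give

$$M_\ell(P)_{ii}=\sum_{y\in Y}H_{iy}^2\frac{k_i}{\deg y}\ \ge\ \frac{k_i}{\sum_{y\in Y}\deg y}\ \ge\ \max(k,g)^{-\ell}.$$

Combine this with Eqs. (4) and (9) and with $\sum_i\pi_i\tau_i\ge N/k$. For $r\ge R_\ell$ we obtain

$$2N\rho'_{\rm C}\ \ge\ \Big(\frac r{R_\ell}-1\Big)\frac N{n_\ell}-(r-1).$$

The right side is positive when $r>R_\ell(N-n_\ell)/(N-R_\ell n_\ell)$. Finally, $M_1(\lambda)=\lambda$, and Lemma 1 applies to GMC with this function on every hypergraph. The same bound therefore holds for GMC. ∎

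### Distant role models: proof of Theorem 4(i)

We use two facts about the hypertree. First, Eq. (8) and Theorem 3 give $\int\lambda^n\,d\mu\le R_\infty^{-n}$ for all $n$. Thus $\mu$ is supported in $[0,1/R_\infty]$, and the spectrum of $P$ lies in this interval because all vertices are equivalent. Second, the support of $\mu$ is infinite, because the vectors $P^ne_o$ are linearly independent.

For sufficiently large girth, the symmetry argument of Theorem 1 gives $Q=\chi(P)$ and $A=\Lambda(P)$. The polynomials do not depend on the hypergraph, and $\chi(1)=1$, $\Lambda(1)=0$. Keeping only neighboring pairs in

$$\langle x,(I-Q)x\rangle=\tfrac12\sum_{i,j}\pi_iQ_{ij}(x_i-x_j)^2$$

shows that $I-Q\succeq\alpha(I-P)$ for a fixed $\alpha>0$.

By Eq. (7) and Lemma 2, $\Lambda\ge0$ and $1-\chi(\lambda)\ge\alpha(1-\lambda)$ on $[0,1]$. So $M=\Lambda/(1-\chi)$ extends to a continuous nonnegative function on $[0,1]$, and Lemma 1 applies. If $\Lambda=0$, then $r^*=\infty$. Otherwise $M$ has finitely many zeros, so $\int M\,d\mu>0$.

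Fix $0<r<R_\infty$. By polynomial approximation, $\varphi(P)_{ii}\to\int\varphi\,d\mu<0$ uniformly in $i$ as the girth grows. By Eq. (4), $\rho'_{\rm C}$ is eventually negative at $r$. It is affine in the enhancement factor and nonpositive at zero, so eventually $r^*\ge r$. ∎

### Two strategies: proof of Theorem 4(ii)

By Eq. (7), $\langle s,As\rangle\ge0$ for every 0–1 vector on the hypergraphs considered. The same holds for $\pm1$ vectors, since $A$ is symmetric and $A\mathbf 1=0$. By Eq. (5), $\rho'_{\rm C}\le0$ at $r=0$, which means that $\int M\,d\nu\ge0$.

*Radius one.* Let $s$ be the indicator of a set meeting each hyperedge once, as in Lemma 2. Then $P(s-\mathbf 1/g)=0$, which gives $M(0)\ge0$. If the linear function $M$ is nondecreasing, it is nonnegative on $[0,1]$, and the proof of Theorem 2(i) applies. If it is decreasing, Chebyshev's integral inequality gives

$$\int\lambda M\,d\nu\le\frac{\int\lambda\,d\nu}{\int d\nu}\int M\,d\nu=\frac{N/g-1}{N-1}\int M\,d\nu\le\frac1g\int M\,d\nu.$$

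In that case $r^*\ge g\ge R_1$.

*Arbitrary radius.* Put $R'=1+\frac2\pi(R_\infty-1)$, so that $R'\ge2R_\infty/\pi>R_1/\pi$. Define the affine function $C(r)=\int(1-r\lambda)M\,d\mu$. Letting $N\to\infty$ in Eq. (2) at $r=0$ gives $C(0)\ge0$.

The number $\alpha C(1)=A_{ii}$ is the average of $\langle x,Ax\rangle$ over all $\pm1$ vectors. If it vanishes, all these forms vanish, so $A=0$ and $r^*=\infty$. We may thus assume $C(1)>0$.

It now suffices to show $C(R')\ge0$. Indeed, $C$ is then positive on $(0,R')$. By Eq. (2), $\rho'_{\rm C}<0$ at any fixed $r$ in this interval once $N$ is large, and hence $r^*\ge r$. The case $R_\infty=1$ is immediate, so assume $R_\infty>1$.

On the hypertree, write $\sum_{n\ge1}P^n=\eta I+E$, where $E\ne0$ has nonnegative entries and zero diagonal. Put

$$\Gamma_r=(I-rP)(I-P)^{-1}=\big(1-(r-1)\eta\big)I-(r-1)E.$$

Then $\alpha C(r)=(\Lambda(P)\Gamma_r)_{oo}$. The operator $\Gamma_{R_\infty}$ is positive semidefinite and $E$ has nonnegative entries, so

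$$(R_\infty-1)\|E\|\le1-(R_\infty-1)\eta.$$

It follows that $\Gamma_{R'}$ is a positive multiple of $I-E'$, where $E'$ is a positive multiple of $E$ with $\|E'\|\le(R'-1)/(R_\infty-1)=2/\pi$.

Define $S_{ii}=1$ and $S_{ij}=-\sin(\pi E'_{ij}/2)$ for $i\ne j$. Since $|S_{ij}|\le\pi E'_{ij}/2$, we have $\|S-I\|\le1$. Thus $S$ is positive semidefinite. Its square root commutes with the automorphisms of the hypertree, so it has entries $\psi(d(i,j))$ for some function $\psi$, with square-summable rows.

Given $L$, take a regular hypergraph of sufficiently large girth, and let $\zeta_u$ be independent standard Gaussian variables. Put

$$X_i=\sum_{u:\,d(i,u)\le L}\psi(d(i,u))\,\zeta_u,\qquad x_i=\operatorname{sign}X_i.$$

As $L\to\infty$, the covariances of $X$ at distances up to $\ell+1$ tend to the corresponding entries of $S$. By Sheppard's formula, $\mathbb E\,x_ix_j=\frac2\pi\arcsin\operatorname{corr}(X_i,X_j)$, and these expectations tend to the entries of $I-E'$. Therefore

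$$0\le\mathbb E\langle x,Ax\rangle\longrightarrow\big(\Lambda(P)(I-E')\big)_{oo}.$$

The limit is a positive multiple of $C(R')$. ∎
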